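\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb,enumerate}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\1{\mathbf{1}}
\def\bX{\mathbf{X}}
\def\bA{\mathbf{A}}
\def\hA{\widehat{\mathbf{A}}}
\def\hX{\widehat{\mathbf{X}}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On the representation of Markov decision processes with unbounded returns as stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Markov decision process on Borel spaces can be driven by independent noise so that its total reward agrees, along every nonanticipative control, with an integrand that is upper semicontinuous in the actions. We work under the Lusin-type continuity and coercivity conditions of Dufour and Genadot, which allow unbounded rewards and noncompact action sets. The answer is positive for every finite horizon. It is positive for the infinite horizon if, for some $p\geq1$ and $\beta<1/e$, the $p$-th moments of the positive parts of the rewards are $O(\beta^t)$ uniformly in the policy. If $\beta<(1-1/p)^p$, the integrand can be given an integrable upper bound. Both constants are sharp. When the moment bound is replaced by Sch\"al's tail condition, the limit of the expected rewards is still a constant minus an expected sum of nonnegative continuous costs.
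\end{abstract}

\section{Introduction}

The aim of this paper is to determine when a Markov decision process can be rewritten as a stochastic program without loss of semicontinuity. Any transition law can be generated by an equation $x_{t+1}=F_{t+1}(h_t,a_t,\xi_{t+1})$ with independent uniform variables $\xi_t$. The total reward then becomes a function $R(\xi,a)$ of the noise and of the action sequence. Stochastic programming asks that this function be a \emph{normal integrand}, that is, upper semicontinuous in $a$ for fixed $\xi$. The hypotheses under which Dufour and Genadot \cite{DG} study unbounded returns are of another kind. They require regularity outside a set to which every policy gives small probability. For fixed $\xi$, that set may be reached by a dense set of action sequences.

One transition is enough to see the difficulty. Let $O\subset[0,1]$ be a dense open set of measure $1/2$, and take
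$$
a\in[0,1],\qquad x_2=a+\xi \pmod 1,\qquad R(\xi,a)=\1_O(x_2).
$$
The hypotheses of \cite{DG} hold by Lusin's theorem. But an upper semicontinuous function that agrees with $R(\xi,\cdot)$ at the rationals is at least $1$ everywhere, whereas each action earns $1/2$ on average. The equation $x_2=\xi$ describes the same model and has no such defect. Our question is whether a good equation always exists.

Under the continuity and coercivity hypotheses of \cite{DG}, we construct one equation that is good for all finite horizons. The infinite horizon has a threshold. Suppose that
$$
\sup_\pi \EE^\pi\big[(r_t^+)^p\big]=O(\beta^t)\quad\text{for some }p\geq1 .
$$
If $\beta<1/e$, the total reward is represented by a normal integrand. If $\beta<(1-1/p)^p$, this integrand can be taken below an integrable function of the noise (Theorem \ref{main}). Each statement fails at its critical value of $\beta$, for every choice of equation, in a model with continuous data and finitely many actions per stage (Proposition \ref{sharp}). If only expected values are to be matched, the tail condition of \cite{DG} suffices, and the problem reduces to one with compact action spaces and nonnegative continuous costs (Theorem \ref{mean}).

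These results connect two lines of work on existence. The first uses the weak topology on strategic measures. It goes from Sch\"al \cite{Sch}, through the Lusin-type and coercivity conditions of Balder \cite{B89,B92}, to \cite{DG}. The second takes the noise to be exogenous and starts from a normal integrand, usually with an integrable bound \cite{RW,Ev,PPR}. The closest earlier result that we know is the theorem of Blackwell and Dubins \cite{BD}, which samples a probability measure in a way that is almost surely continuous in the measure; see also \cite{BK}. It gives our finite-horizon statement for weakly continuous transitions, fixed compact action sets and bounded upper semicontinuous rewards. It does not control the exceptional sets or the growth of the rewards. Representations by everywhere continuous random maps need topological restrictions \cite{BC}. Continuity in distribution of system equations is studied in \cite{FIKK}. The fact that a decision model leaves open the joint law of the outcomes of different actions is the starting point of work on counterfactuals \cite{HS,KGH}.

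Our main tool is a Skorokhod representation for the discontinuous and unbounded test functions of \cite[Section 3]{DG}. It makes them semicontinuous along the samples and, at the same time, bounds their size.

Section \ref{sec-model} sets up the problem and Section \ref{sec-sk} proves this representation. Section \ref{sec-main} contains the assumptions and the main results. Sharpness is shown in Section \ref{sec-ex}.

\section{Description of the problem}\label{sec-model}

\subsection{Notations}

We put $I=(0,1)$ and write $\lambda$ for Lebesgue measure on $I$. We abbreviate ``upper semicontinuous'' to usc. For a Borel space $Y$, we fix a compact metrizable space $\widehat Y$ containing $Y$ as a Borel subspace.

Following \cite{B92}, a function $u:B\to[-\infty,+\infty)$ on a subset $B$ of a product $Y\times Z$ of metric spaces is \emph{strongly coercive} if the following holds. Whenever $(y_n,z_n)\in B$, $y_n\to y$ and $b=\limsup u(y_n,z_n)>-\infty$, the sequence $(z_n)$ has a cluster point $z$ with $(y,z)\in B$ and $u(y,z)\geq b$.

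A \emph{refinement} of a separable metrizable topology is the topology generated by it and by countably many real Borel functions. A refinement is separable and metrizable, and has the same Borel sets as the original topology.

\subsection{The control model}

We use the model of \cite{DG}. For $t\geq1$, the state space $\bX_t$ and the action space $\bA_t$ are Borel spaces. The admissible histories are $\cH_1=\bX_1$ and $\cH_{t+1}=\cK_t\times\bX_{t+1}$. Here $\cK_t\subset\cH_t\times\bA_t$ is the Borel graph of the multifunction $\Psi_t$ of available actions. Each $\Psi_t$ is supposed to have a Borel selector, so that policies exist. The initial law is $\nu$, the transition kernel from $\cK_t$ to $\bX_{t+1}$ is $Q_t$, and the reward $r_t:\cK_t\to[-\infty,+\infty)$ is Borel.

We write $\Pi$ for the set of randomized history-dependent Borel policies, and $\EE^\pi$ for the expectation under the strategic measure of $\pi$. For $v\geq0$ on $\cH_{t+1}$ we put $Q_tv(k)=\int v(k,x)Q_t(dx|k)$. We let $\cK_0$ be a single point and $Q_0=\nu$. We extend $r_t$ to $\cH_t\times\hA_t$ by the value $-\infty$, and set $\hA=\prod_t\hA_t$.

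\paragraph{Statement of the problem.}
Let $\xi=(\xi_t)_{t\geq1}$ be independent variables with law $\lambda$. A \emph{system equation} is a sequence of Borel maps $F_{t+1}:\cK_t\times I\to\bX_{t+1}$, $t\geq0$, such that $F_{t+1}(k,\xi_{t+1})$ has law $Q_t(\cdot|k)$ for every $k$. It is classical that one exists. Given $\xi$ and $a\in\hA$, define
$$
h_t=\big(k_{t-1},F_t(k_{t-1},\xi_t)\big),\qquad k_t=(h_t,a_t)
$$
for as long as $a$ is feasible, that is, $a_t\in\Psi_t(h_t)$. Put
$$
R_T(\xi,a)=\sum_{t=1}^T r_t(k_t),\qquad R(\xi,a)=\limsup_{T\to\infty}R_T(\xi,a),
$$
with $R_0=0$, and with $R_T=-\infty$ if $a$ is not feasible up to time $T$.

A \emph{control} is an $\hA$-valued random variable $\alpha$, on any probability space carrying $\xi$, such that $\xi_{t+1}$ is independent of $(\xi_1,\alpha_1,\dots,\xi_t,\alpha_t)$ for all $t$. The laws of the trajectories under almost surely feasible controls are exactly the strategic measures. Indeed, a policy gives a control by drawing $\alpha_t$ from $\pi_t(\cdot|h_t)$, and a feasible control gives a policy through the conditional law of $\alpha_t$ given $h_t$. An arbitrary control coincides with a feasible one before its first infeasible action, since one can switch to a Borel selector at that time.

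\begin{definition}
A \emph{normal integrand} is a Borel function $f:I^{\NN}\times\hA\to[-\infty,+\infty)$ such that $f(\xi,\cdot)$ is usc for every $\xi$. It \emph{represents} $R$ if $f(\xi,\alpha)=R(\xi,\alpha)$ almost surely for every control $\alpha$. The same definition applies to $R_T$.
\end{definition}

We look for a system equation for which $R_T$ and $R$ are represented by normal integrands. Such an integrand encodes the action constraints, and it preserves the whole distribution of the reward under every policy.

\section{Skorokhod representation with not everywhere bounded and semicontinuous functions}\label{sec-sk}

We need a variant of the Blackwell--Dubins theorem that includes a pathwise form of Markov's inequality. It is proved in the appendix.

\begin{lemma}\label{lem-BD}
Let $Y$ be a Polish space, $w:Y\to[0,\infty)$ continuous and $\epsilon>0$. There are a Borel set $\Lambda^0\subset\mathcal P(Y)\times I$ and a continuous map $\rho:\Lambda^0\to Y$ with the following properties. For each probability measure $\sigma$, the map $\rho(\sigma,\cdot)$ is defined $\lambda$-a.e.\ and has law $\sigma$. Moreover,
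$$
w(\rho(\sigma,s))\leq\epsilon+\frac1s\int w\,d\sigma\qquad\text{on }\Lambda^0 .
$$
\end{lemma}

In the rest of this section $Z$ is separable metrizable, $X$ is compact metrizable, and $z\mapsto\mu_z\in\mathcal P(X)$ is weakly continuous. We write $\mu_zv=\int v(z,x)\mu_z(dx)$. A Borel function $v:Z\times X\to[0,\infty]$ is called \emph{$\mu$-usc} if
$$
z\mapsto\mu_z(v-g)^+\ \text{ is finite and usc for every } g\in C(X).
$$
A Borel function $f:Z\times X\to[0,\infty)$ is called \emph{$\mu$-continuous} if there are continuous functions $G_n\geq0$ on $Z\times X$ with $\sup_z\mu_z|f-G_n|\to0$.

The next proof uses the successive approximations of Michael's selection theorem \cite{Mi}.

\begin{lemma}\label{lem-maj}
Let $v$ be $\mu$-usc, and let $\psi:Z\to\RR$ be continuous with $\mu_zv<\psi(z)$ for all $z$. There is a $\mu$-continuous $f$ such that, for every $z$, we have $f(z,\cdot)>v(z,\cdot)$ $\mu_z$-a.e.\ and $\mu_zf\leq\psi(z)$.
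\end{lemma}
\textbf{Proof:} The function $z\mapsto\mu_zv-\psi(z)$ is negative and usc. A partition of unity therefore gives a continuous $\eta:Z\to(0,1]$ with $\mu_zv<\psi(z)-2\eta(z)$. Put $\epsilon_0=\psi-2\eta$ and $\epsilon_n=2^{-n}\eta$ for $n\geq1$. We construct continuous functions $0=G_0\leq G_1\leq\cdots$ on $Z\times X$ such that
\begin{equation}\label{eq-it}
\mu_z(v-G_n)^+<\epsilon_n(z),\qquad \mu_z(G_{n+1}-G_n)<\epsilon_n(z).
\end{equation}

Suppose that $G_n$ satisfies the first inequality, and fix $z_0$. Approximating $(v-G_n)^+(z_0,\cdot)$ in $L^1(\mu_{z_0})$, we find a nonnegative $g\in C(X)$ such that
\begin{equation}\label{eq-loc}
\mu_zg<\epsilon_n(z),\qquad \mu_z(v-G_n-g)^+<\epsilon_{n+1}(z)
\end{equation}
at $z=z_0$. As $z\to z_0$, $G_n(z,\cdot)$ tends uniformly to $G_n(z_0,\cdot)$. Since $v$ is $\mu$-usc, \eqref{eq-loc} holds on a neighbourhood of $z_0$. Take a locally finite partition of unity $(\chi_j)$ subordinate to these neighbourhoods, with corresponding functions $g_j$. Both conditions in \eqref{eq-loc} are convex in $g$. So $G_{n+1}(z,x)=G_n(z,x)+\sum_j\chi_j(z)g_j(x)$ continues the construction.

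Let $G=\lim G_n$. By \eqref{eq-it}, we have $G\geq v$ $\mu_z$-a.e., $\mu_zG\leq\psi(z)-\eta(z)$, and $\mu_z(G-G_n)\leq2^{1-n}$ for $n\geq1$. Take $f=G+\eta$ where $G$ is finite, and $f=0$ elsewhere.
\hfill$\Box$

\begin{theorem}\label{thm-sk}
Let $v_0,v_1,\dots$ be $\mu$-usc, let $\psi:Z\to\RR$ be continuous with $\mu_zv_0<\psi(z)$ for all $z$, and let $\epsilon>0$. There are a Borel set $D\subset Z\times X$, a refinement $\tau$ of its topology, a Borel set $\Lambda\subset Z\times I$ and a map $F:\Lambda\to X$ such that:
\begin{enumerate}[(a)]
\item for each $z$, the map $F(z,\cdot)$ is defined $\lambda$-a.e.\ and has law $\mu_z$;
\item $(z,s)\mapsto(z,F(z,s))$ is continuous from $\Lambda$ into $(D,\tau)$;
\item every $v_i$ is usc on $(D,\tau)$;
\item there is a continuous real function $\psi'>v_0$ on $(D,\tau)$ with
$$
\psi'(z,F(z,s))\leq(1+\epsilon)\,\psi(z)/s\qquad\text{on }\Lambda .
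$$
\end{enumerate}
\end{theorem}
\textbf{Proof:} Let $\psi'$ be the function given by Lemma \ref{lem-maj} for $v_0$ and $\psi$. For each $i$, the finite usc function $z\mapsto\mu_zv_i$ is the infimum of a sequence of strictly larger continuous real functions. Applying Lemma \ref{lem-maj} to each of them gives $\mu$-continuous functions $f_{i,l}$ with $f_{i,l}>v_i$ $\mu_z$-a.e.\ and $\inf_l\mu_zf_{i,l}=\mu_zv_i$. Hence the Borel set
$$
D=\{\psi'>v_0\}\cap\bigcap_i\Big\{\inf_lf_{i,l}=v_i\Big\}
$$
has sections of full $\mu_z$-measure. Let $\tau$ be the refinement generated by $\psi'$ and the $f_{i,l}$. Then (c) holds.

Define $\Phi:Z\times X\to Y=X\times[0,\infty)\times[0,\infty)^{\NN^2}$ by
$$
\Phi(z,x)=\big(x,\ \psi'(z,x)/\psi(z),\ (f_{i,l}(z,x))_{i,l}\big),
$$
and let $\sigma_z$ be the image of $\mu_z$ under $\Phi(z,\cdot)$. Let $\varphi$ be a bounded Lipschitz function of finitely many coordinates of $Y$. If $\psi'$ and the $f_{i,l}$ are replaced by their continuous approximations, the integral $\mu_z(\varphi\circ\Phi)$ becomes continuous in $z$, and the error tends to zero locally uniformly. So $z\mapsto\sigma_z$ is weakly continuous.

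Apply Lemma \ref{lem-BD} with $w$ equal to the second coordinate of $Y$, and let $F(z,s)$ be the first coordinate of $\rho(\sigma_z,s)$. Let $\Lambda$ be the Borel set on which
$$
(\sigma_z,s)\in\Lambda^0,\qquad (z,F(z,s))\in D,\qquad \rho(\sigma_z,s)=\Phi(z,F(z,s)).
$$
Since $\rho(\sigma_z,\cdot)$ has law $\sigma_z$, we get (a). The last equality and the continuity of $\rho$ give (b). Finally $\int w\,d\sigma_z\leq1$, so that $\psi'(z,F(z,s))/\psi(z)\leq\epsilon+1/s$ on $\Lambda$. This gives (d).
\hfill$\Box$

\bigskip

For instance, let $u$ and $\mathcal P$ satisfy the hypotheses of \cite[Corollary 3.3]{DG} on a Borel space. Take $Z=\mathcal P$, $\mu_z=z$ and $v_i=(u+i)^+$, which is $\mu$-usc by that corollary. Whenever $z_n\to z$ in $\mathcal P$, we get $F(z_n,s)\to F(z,s)$ and $\limsup u(F(z_n,s))\leq u(F(z,s))$ for almost every $s$. Along $F$, the portmanteau inequality of \cite{DG} thus takes the form of Fatou's lemma.

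\section{Representation results under general conditions}\label{sec-main}

For a universally measurable function $v$ on $\cH_t$ or $\cK_t$, put $\|v\|=\sup_{\pi\in\Pi}\EE^\pi|v|$. The first two assumptions are those of \cite{DG}.

\medskip\noindent\textbf{Assumption A.}

\noindent(A.1) $\displaystyle\ \varepsilon_n:=\sup_{T>n}\,\sup_{\pi\in\Pi}\Big[\sum_{t=n+1}^T\EE^\pi r_t\Big]^+$ tends to $0$.

\noindent(A.2) For all $t\geq1$, all bounded continuous $g$ on $\bX_{t+1}$ and all $\epsilon>0$, the function $Q_tg$ has a continuous restriction to some closed set $C\subset\cK_t$ with $\|\1_{\cK_t\setminus C}\|<\epsilon$.

\medskip\noindent\textbf{Assumption B.} For all $t\geq1$ and $\epsilon>0$, there is a closed set $K\subset\cH_t$ such that $\|\1_{\{h_t\notin K\}}(1\vee r_t^+)\|<\epsilon$ and $r_t$ is strongly coercive and bounded above on $(K\times\bA_t)\cap\cK_t$.

\medskip\noindent\textbf{Assumption M$(p,\beta)$}, for $p\geq1$ and $0<\beta<1$. There are constants $M$ and $b_t\geq0$ with $\sum_tb_t<\infty$ and $\|((r_t-b_t)^+)^p\|\leq M\beta^t$ for all $t$.

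\begin{remark}\label{rem}
We will use the following facts.
\begin{enumerate}[(a)]
\item In (A.2) we may take $Q_t$ weakly continuous on $C$, by intersecting the sets obtained for a countable convergence-determining family of functions $g$.
\item Assumption B implies $\|r_t^+\1_{\{r_t>n\}}\|\to0$ as $n\to\infty$.
\item For Borel $w\geq0$ on $\cK_t$, the function $Sw(h)=\sup_{a\in\Psi_t(h)}w(h,a)$ is upper semianalytic, and $\|Sw\|=\|w\|$. Indeed, there are universally measurable nearly maximizing selectors \cite[Propositions 7.47 and 7.50]{BS}, and under a given policy each is almost surely equal to a Borel selector. Also $\|Q_tv\|=\|v\|$ for Borel $v\geq0$ on $\cH_{t+1}$.
\item Call a set $E$ \emph{polar} if $\|\1_E\|=0$. Every analytic polar set lies in a Borel polar set. Indeed, the strategic measures form a Borel set \cite{St}, so being polar is $\mathbf\Pi^1_1$ on $\mathbf\Sigma^1_1$ by \cite[29.26]{Ke}. By the first reflection theorem \cite[35.10]{Ke}, an analytic set with such a property has a Borel superset with the same property. We write \emph{q.e.}\ for ``outside a Borel polar set''.
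\end{enumerate}
\end{remark}

Let $\cU(\cH_t)$ and $\cU(\cK_t)$ consist of the Borel functions with values in $[0,\infty]$ that are $\|\cdot\|$-limits of bounded nonnegative usc functions. These are one-sided analogues of the spaces in \cite{DHP}. They are cones, closed for $\|\cdot\|$, and stable under $v\mapsto(v-g)^+$ for bounded continuous $g$. For $w$ on $\cK_t$ and $m\in\RR$, define $w^{[m]}$ on $\cH_t\times\hA_t$ to be $w$ where $r_t\geq m$, and $0$ elsewhere.

\begin{lemma}\label{lem-U}
Suppose that (A.2) and B hold.
\begin{enumerate}[(a)]
\item If $v\in\cU(\cH_{t+1})$, then $Q_tv\in\cU(\cK_t)$.
\item Let $w\in\cU(\cK_t)$ and $m\in\RR$. For q.e.\ $h$, the function $w^{[m]}(h,\cdot)$ is finite and usc on $\hA_t$. For nonempty closed $L\subset\hA_t$, the function $h\mapsto\sup_{a\in L}w^{[m]}(h,a)$ is q.e.\ equal to a member of $\cU(\cH_t)$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} (a) By Remark \ref{rem}(c) we may take $v$ bounded and usc. For $C$ as in Remark \ref{rem}(a), the function $\1_CQ_tv$ is usc, and it is within $\epsilon\sup v$ of $Q_tv$.

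(b) Choose bounded usc $w_n\geq0$ with $\|w-w_n\|\leq2^{-n}$. Choose sets $K_n$ from Assumption B with $\|\1_{\cH_t\setminus K_n}\|\sup w_n\leq2^{-n}$. By strong coercivity, the set $B_n=\{(h,a):h\in K_n,\ r_t(h,a)\geq m\}$ is closed in $\cH_t\times\hA_t$. So $w_n\1_{B_n}$ is usc on that space. Put
$$
e_n(h)=\sup_{a\in\hA_t}\big|w^{[m]}-w_n\1_{B_n}\big|(h,a).
$$
By Remark \ref{rem}(c), $\|e_n\|\leq2^{1-n}$. The analytic set $\{\sum_ne_n=\infty\}$ is therefore polar. Outside it, $w^{[m]}(h,\cdot)$ is a uniform limit of bounded usc functions. Since $L$ is compact, $v_n(h)=\sup_{a\in L}(w_n\1_{B_n})(h,a)$ is usc. The Borel function $v=\limsup v_n$ is q.e.\ equal to $\sup_{a\in L}w^{[m]}(\cdot,a)$, and $\|v-v_n\|\leq\|e_n\|$.
\hfill$\Box$

\bigskip

The lemma concerns suprema over actions whose reward is bounded below. To handle all actions, we set each gain against a small part of the earlier losses. Put
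$$
N_t=\sum_{s\leq t}r_s^-,\qquad q_t=\big(r_t-2^{-t-1}N_{t-1}\big)^+\qquad\text{on }\cK_t .
$$

\begin{proposition}\label{prop-W}
Suppose that (A.2) and B hold. Let $p\geq1$ and $\kappa_t>0$ satisfy
\begin{equation}\label{eq-ui}
\lim_{n\to\infty}\big\|(r_t^+)^p\1_{\{r_t>n\}}\big\|=0\ \text{ for each }t,\qquad\sum_t\kappa_t\|(r_t^+)^p\|<\infty .
\end{equation}
There are $W_t\in\cU(\cH_t)$ such that, for q.e.\ $h\in\cH_t$ and all $a\in\Psi_t(h)$,
\begin{equation}\label{eq-W}
\kappa_tq_t(h,a)^p+Q_tW_{t+1}(h,a)\leq W_t(h).
\end{equation}
\end{proposition}
\textbf{Proof:} Let $\cU_0(\cK_t)$ be the set of $w\in\cU(\cK_t)$ with $\|w\1_{\{N_t>m\}}\|\to0$ as $m\to\infty$.

We first check that $q_t^p\in\cU_0(\cK_t)$. The function $(q_t\wedge n)^p$ is usc on the closed set where $h_1,\dots,h_t$ lie in sets given by Assumption B. So it belongs to $\cU(\cK_t)$. It tends to $q_t^p$ for $\|\cdot\|$, by \eqref{eq-ui}. Moreover, $q_t>0$ forces $N_t=N_{t-1}$ and $r_t>2^{-t-1}N_t$. Thus $q_t^p\1_{\{N_t>m\}}\leq(r_t^+)^p\1_{\{r_t>2^{-t-1}m\}}$, and \eqref{eq-ui} applies again.

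Next let $w\in\cU_0(\cK_t)$. Then
$$
0\leq Sw-\sup_{a\in\hA_t}w^{[-m]}(\cdot,a)\leq S\big(w\1_{\{N_t>m\}}\big).
$$
The right side decreases to $0$ for $\|\cdot\|$, and hence also q.e. By Lemma \ref{lem-U}(b), $Sw$ is q.e.\ equal to some $v\in\cU(\cH_t)$. The same right side bounds $v\1_{\{N_{t-1}>m\}}$ q.e. So, for $t\geq2$, we have $Q_{t-1}v\in\cU_0(\cK_{t-1})$ and $\|Q_{t-1}v\|=\|v\|=\|w\|$.

Starting from $q_T^p$ and going backwards, we obtain $v^T_t\in\cU(\cH_t)$, $t\leq T$, with
$$
v^T_T=S(q_T^p),\qquad v_t^T=SQ_tv^T_{t+1}\quad\text{q.e.},\qquad\|v^T_t\|=\|q_T^p\|\leq\|(r_T^+)^p\| .
$$
The series $W_t=\sum_{T\geq t}\kappa_Tv^T_t$ converges for $\|\cdot\|$ and satisfies \eqref{eq-W}.
\hfill$\Box$

\begin{proposition}\label{prop-F}
Under the hypotheses of Proposition \ref{prop-W}, there are a system equation, a constant $C_0$ and decreasing Borel sets $\Gamma_T\subset I^\NN\times\hA$, with $\Gamma_T$ depending only on the first $T$ stages, such that:
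\begin{enumerate}[(a)]
\item $(\xi,\alpha)\in\Gamma_T$ almost surely, for every control $\alpha$;
\item on $\Gamma_t\cap\{R_t>-\infty\}$,
\begin{equation}\label{eq-gamma}
q_t(k_t)\leq\gamma_t(\xi):=\Big(\frac{C_0}{\kappa_t\,\xi_1\cdots\xi_t}\Big)^{1/p};
\end{equation}
\item the restriction of $R_T$ to $\Gamma_T$ is usc jointly in $(\xi,a)$.
\end{enumerate}
\end{proposition}
\textbf{Proof:} \emph{Step 1: countably many test functions.} Fix countable dense sets $\mathcal G_t\subset C(\hX_t)$ containing the constant $-1$. Let $\mathcal L_t$ consist of the closures of the nonempty members of a countable base of $\hA_t$. We choose countable sets $\cV_t\subset\cU(\cH_t)$, containing $0$ and $W_t$, with the following property. For every $w$ in
$$
\cW_t=\{Q_t(v-g)^+:\ v\in\cV_{t+1},\ g\in\mathcal G_{t+1}\},
$$
every rational $m$ and every $L\in\mathcal L_t$, the function $\sup_{a\in L}w^{[m]}(\cdot,a)$ is q.e.\ equal to a member of $\cV_t$. By Lemma \ref{lem-U}, such sets are obtained from $\{0,W_t\}$ by adding the required functions in countably many rounds. Note that $1\in\cW_t$. Let $E_t\subset\cH_t$ be a Borel polar set outside which all these equalities hold, \eqref{eq-W} holds, and all the functions $w^{[m]}(h,\cdot)$ are finite and usc.

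Suppose that a set $D\subset\cH_t\setminus E_t$ carries a metrizable topology for which all members of $\cV_t$ are usc. We claim that
\begin{equation}\label{eq-joint}
r_t\text{ and all }w^{[m]}\ (w\in\cW_t,\ m\text{ rational})\text{ are usc on }D\times\hA_t .
\end{equation}
Let $(h^n,a^n)\to(h,a)$, and let $L\in\mathcal L_t$ be a neighbourhood of $a$. Then
$$
\limsup_nw^{[m]}(h^n,a^n)\leq\limsup_n\sup_Lw^{[m]}(h^n,\cdot)\leq\sup_Lw^{[m]}(h,\cdot).
$$
Shrinking $L$ proves the claim for $w^{[m]}$. The case $w=1$ shows that the sets $\{r_t\geq m\}$ are closed, which proves it for $r_t$.

\smallskip
\emph{Step 2: the equation.} We construct, by induction on $t\geq1$, a Borel set $D_t\subset\cH_t\setminus E_t$, a refinement of its topology for which the members of $\cV_t$ are usc, and a continuous real function $\psi_t>W_t$ on $D_t$. Given these, put
$$
Z_t^m=\{(h,a)\in D_t\times\hA_t:\ r_t(h,a)\geq-m\},\qquad Z_t=\bigcup_{m\in\NN}Z^m_t\subset\cK_t .
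$$
By \eqref{eq-joint}, each $Z_t^m$ is closed, and each $w\in\cW_t$ is finite and usc on $Z_t^m$.

We refine the topology of $Z_t$ so that each $w\in\cW_t$ becomes usc on $Z_t$, without changing the topology of any $Z^m_t$. On $Z_t^m$, the function $\bar w=w/(1+w)$ is the infimum of a sequence of continuous functions $\varphi$ with values in $[0,1]$. On $Z_t^{m+1}$, extend such a $\varphi$ once by $\bar w$ and once by $1$. The first extension is usc, the second is lower semicontinuous, and Hahn's insertion theorem gives a continuous function between them. Repeating this, we extend $\varphi$ to a Borel majorant of $\bar w$ on $Z_t$ that is continuous on every $Z_t^{m'}$. These countably many extensions have infimum $\bar w$, and we add them to the topology.

On the refined space $Z_t$, consider $\mu_z=Q_t(\cdot|z)$ as a measure on $\hX_{t+1}$. Extend the members of $\cV_{t+1}$ by zero. By density of $\mathcal G_{t+1}$, the function $\mu_z(v-g)^+$ is finite and usc for all $v\in\cV_{t+1}$ and $g\in C(\hX_{t+1})$. Taking $v=0$ shows that $\mu_zg$ is usc for all continuous $g\geq0$, hence for all continuous $g$. So $\mu$ is weakly continuous, and the members of $\cV_{t+1}$ are $\mu$-usc. By \eqref{eq-W}, $\mu_zW_{t+1}<\psi_t(h)$ for $z=(h,a)$. To start the induction, we take $Z_0=\cK_0$, $\mu=\nu$ and a constant $\psi_0>\|W_1\|$; the same properties then hold for $t=0$.

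Apply Theorem \ref{thm-sk} to the family $\cV_{t+1}$, with $v_0=W_{t+1}$, $\psi=\psi_t$ and $\epsilon=2^{-t-1}$. It gives $D$, $\tau$, $\Lambda$, $F$ and $\psi'$. Put
$$
D_{t+1}=D\cap(\cH_{t+1}\setminus E_{t+1}),\qquad
\Lambda_{t+1}=\{(z,s)\in\Lambda:(z,F(z,s))\in D_{t+1}\}.
$$
Give $D_{t+1}$ the topology $\tau$, and set $\psi_{t+1}=\psi'$. Let $F_{t+1}=F$ at the points of $\Lambda$ where $F\in\bX_{t+1}$. At all other points of $\cK_t\times I$, let $F_{t+1}$ be given by an arbitrary fixed system equation. Then $F_{t+1}$ is Borel and has the required law for every $k\in\cK_t$.

\smallskip
\emph{Step 3: the sets $\Gamma_T$.} Let $\Gamma_T$ be the set of $(\xi,a)$ such that, for each $t\leq T$, either $R_{t-1}=-\infty$ or $(k_{t-1},\xi_t)\in\Lambda_t$.

On $\Gamma_{t-1}\cap\{R_{t-1}>-\infty\}$ we have $k_{t-1}\in Z_{t-1}$. Under a control, $\xi_t$ is independent of the past. So, almost surely on this event, $(k_{t-1},\xi_t)$ lies in the set $\Lambda$ of Step 2 and $F_t=F$ there. Also $h_t\notin E_t$ almost surely on this event, since the control has so far agreed with a feasible one. This proves (a) by induction.

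On $\Gamma_t\cap\{R_t>-\infty\}$, inequality \eqref{eq-W} and Theorem \ref{thm-sk}(d) give
$$
\kappa_tq_t(k_t)^p\leq\psi_t(h_t)\leq\psi_0\prod_{s\leq t}\frac{1+2^{-s}}{\xi_s}.
$$
This is (b), with $C_0=e\psi_0$. Since $r_t^+\leq q_t+2^{-t-1}N_{t-1}$, it follows that
\begin{equation}\label{eq-coer}
R_T\leq\gamma_1+\dots+\gamma_T-\tfrac12N_T\qquad\text{on }\Gamma_T\cap\{R_T>-\infty\}.
\end{equation}

For (c), let $(\xi^n,a^n)\to(\xi,a)$ in $\Gamma_T$. After passing to a subsequence that realizes the upper limit, we may assume that $R_T(\xi^n,a^n)$ is bounded below. The $\gamma_t$ are continuous. So \eqref{eq-coer} gives an integer $m$ with $k^n_t\in Z_t^m$ for all $n$ and all $1\leq t\leq T$.

Suppose that $R_{t-1}(\xi,a)>-\infty$ and $k^n_{t-1}\to k_{t-1}$ in $Z_{t-1}$, as is the case for $t=1$. Then $(k_{t-1},\xi_t)\in\Lambda_t$, and $h^n_t\to h_t$ in $D_t$ by Theorem \ref{thm-sk}(b). By \eqref{eq-joint},
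$$
-m\leq\limsup_nr_t(k^n_t)\leq r_t(h_t,a_t).
$$
Hence $k_t\in Z^m_t$ and $k^n_t\to k_t$ in $Z_t^m$. The convergence therefore holds in the refined space $Z_t$, and the induction continues. Adding these inequalities over $t\leq T$ gives (c).
\hfill$\Box$

\bigskip

The main result follows.

\begin{theorem}\label{main}
Suppose that (A.2) and B hold.
\begin{enumerate}[(a)]
\item There is a system equation for which every $R_T$ is represented by a normal integrand depending only on the first $T$ stages.
\item If M$(p,\beta)$ also holds with $\beta<1/e$, the equation can be chosen so that $R$ too is represented by a normal integrand $f$.
\item If M$(p,\beta)$ holds with $p>1$ and $\beta<(1-1/p)^p$, one can have in addition $\EE\big[\max_{a\in\hA}f^+(\xi,a)\big]<\infty$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} (a) By Remark \ref{rem}(b), \eqref{eq-ui} holds with $p=1$ and small enough $\kappa_t$. For any $p$ and $\kappa_t$ satisfying \eqref{eq-ui}, apply Proposition \ref{prop-F}. Let $\overline R_T$ be the smallest usc function from $\prod_{t\leq T}([0,1]\times\hA_t)$ to $[-\infty,+\infty]$ that majorizes $R_T$ on $\Gamma_T$. By Proposition \ref{prop-F}(c), $\overline R_T=R_T$ on $\Gamma_T$. By \eqref{eq-coer}, the normal integrand
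$$
f_T=\overline R_T\wedge(\gamma_1+\dots+\gamma_T)
$$
also equals $R_T$ on $\Gamma_T$. It represents $R_T$, by Proposition \ref{prop-F}(a).

(b) Subtracting $b_t$ from $r_t$ preserves Assumption B and changes $R_T$ and $R$ by constants. So we may take $b_t=0$. If $p>1$, we replace $(p,\beta)$ by $(p',\beta^{p'/p})$ with $p'$ slightly smaller than $p$. The moment bound is preserved by Jensen's inequality, and so is the strict inequality on $\beta$ in (b) or (c). After this replacement, the first condition in \eqref{eq-ui} holds. For $p=1$ it holds by Remark \ref{rem}(b).

Choose $\theta\in(\beta,1/e)$ and $\kappa_t=\theta^{-t}$, so that \eqref{eq-ui} is satisfied. Since $\EE\log(1/\xi_1)=1$, the strong law of large numbers gives $\gamma_t^{1/t}\to(\theta e)^{1/p}<1$. Thus $\gamma=\sum_t\gamma_t$ is almost surely finite.

Consider a point of $\bigcap_T\Gamma_T$ with $\gamma<\infty$, and let $T>n$. If $R_T>-\infty$, then
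\begin{align*}
R_T-R_n&\leq\sum_{t>n}\gamma_t+2^{-n-1}N_T-(N_T-N_n)\\
&\leq\sum_{t>n}\gamma_t+2^{-n-1}N_n\ \leq\ \sum_{t>n}\gamma_t+2^{-n}(\gamma-R_n),
\end{align*}
where the last step uses \eqref{eq-coer}. In all cases, therefore,
$$
R_T\leq(1-2^{-n})R_n+\delta_n,\qquad\text{where }\ \delta_n=2^{-n}\gamma+\sum_{t>n}\gamma_t\to0 .
$$
It follows that $\limsup_T R_T\leq\inf_n[(1-2^{-n})R_n+\delta_n]\leq\liminf_n R_n$. Hence $R$ is represented by
$$
f=\gamma\wedge\inf_{n\geq1}\big[(1-2^{-n})f_n+\delta_n\big],
$$
with $f=-\infty$ on the null set $\{\gamma=\infty\}$. This is a normal integrand.

(c) Take $\theta\in(\beta,(1-1/p)^p)$ above, which is allowed because $(1-1/p)^p<1/e$. Then $\EE\gamma_t=C_0^{1/p}\big(\theta^{1/p}p/(p-1)\big)^t$ is summable, and $f\leq\gamma$.
\hfill$\Box$

\begin{remark}
Part (a) has a converse. Let $f$ be a normal integrand depending on $T$ stages, with $f^+(\xi,\alpha)$ uniformly integrable over all controls. Consider the model with states $\xi_t$, action spaces $\hA_t$, reward $f$ at time $T$ and zero rewards at other times. By the Scorza Dragoni theorem, $f$ is jointly usc when the noise is restricted to a suitable compact set of measure close to $1$. So this model satisfies A and B. Over a finite horizon, the hypotheses of \cite{DG} thus describe exactly the stochastic programs of this kind.
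\end{remark}

Without a moment bound, the expected values can still be represented. We use the criterion $J=\lim_T\EE R_T$. It agrees with that of \cite{DG} for every policy with $\sum_t\EE^\pi r_t^+<\infty$. The proof combines the usual approximation of semicontinuous affine functions \cite[Section I.1]{Al} with the martingale penalties of \cite{Ro,BSS}.

\begin{theorem}\label{mean}
Suppose that A and B hold, and use the system equation of Theorem \ref{main}(a). There are a constant $c_0$ and continuous functions $c_t:\prod_{s\leq t}([0,1]\times\hA_s)\to[0,\infty)$ such that, for every control $\alpha$,
$$
\lim_{T\to\infty}\EE R_T(\xi,\alpha)=c_0-\EE\sum_{t\geq1}c_t(\xi_1,\alpha_1,\dots,\xi_t,\alpha_t).
$$
\end{theorem}
\textbf{Proof:} The laws of $(\xi,\alpha)$ form a set $\mathcal R$ of probability measures on the compact space $\prod_t([0,1]\times\hA_t)$. It is defined by closed linear conditions, so it is compact and convex. Put $J_T(P)=\int\overline R_T\,dP=\EE R_T$. By Remark \ref{rem}(b), $J_T$ is the uniform limit of the usc functions $P\mapsto\int(\overline R_T\wedge n)\,dP$, so it is usc.

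For $T>n$ we have $J_T\leq J_n+\varepsilon_n$. This follows from (A.1) if the control is almost surely feasible up to time $T$, and otherwise $J_T=-\infty$. Hence $J=\lim J_T$ exists and equals the infimum of $J_n+\varepsilon_n$ over large $n$. It is usc and affine, with values in $[-\infty,+\infty)$.

Consider the functionals $\ell(P)=\int\phi\,dP$, with $\phi$ continuous, such that $\ell>J$ on $\mathcal R$. By the Hahn--Banach theorem, any compact convex subset of $\{(P,y):y>J(P)\}$ lies strictly above the graph of such an $\ell$. (A vertical separating hyperplane can be tilted, because $J$ is bounded above.) Applied to a point, this shows that $J$ is the infimum of these functionals. Applied to the convex hull of two graphs, which lies strictly above $J$ because $J$ is affine, it shows that they are directed downwards.

By the Lindel\"of property there is thus a strictly decreasing sequence $\ell_n\downarrow J$, and we may take $\ell_0$ to be a constant $c_0$. The gaps $\ell_{n-1}-\ell_n$ have positive minima. After small uniform perturbations, we may therefore assume that each integrand $\phi_n$ depends on finitely many stages.

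Fix $n$, and suppose that $d_T=\phi_{n-1}-\phi_n$ depends on the first $T$ stages. For $t=T,\dots,1$, define the continuous functions
$$
m_t=\min_{a_t\in\hA_t}d_t,\qquad d_{t-1}=\int m_t\,\lambda(d\xi_t),
$$
and put $\tilde d=d_0+\sum_{t\leq T}(d_t-m_t)$. Under every control $\EE m_t=\EE d_{t-1}$. So $\EE\tilde d=\EE d_T=\ell_{n-1}-\ell_n$. Under a control that selects minimizers this value is $d_0$. Hence $d_0\geq0$ and $\tilde d\geq0$.

Choose the horizons $T=T_n$ strictly increasing. Let $c_{T_n}$ be the corresponding $\tilde d$, and let $c_t=0$ at all other times $t\geq1$. The result follows by monotone convergence.
\hfill$\Box$

\section{Examples}\label{sec-ex}

The first example shows that the constants in Theorem \ref{main} cannot be improved within this class of models. The second relates Assumption M to familiar growth conditions.

\subsection{A model in which both constants are attained}

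A gambler with fortune $x$ chooses a probability $a$. His fortune becomes $x/a$ with that probability, and $0$ otherwise. Formally, let $\bX_t=[0,\infty)$, $\nu=\delta_1$ and $\Psi_t\equiv\bA_t=\hA_t=\{j2^{-t}:1\leq j\leq2^t\}$. For $p\geq1$ and $0<\beta<1$, put
$$
Q_t(\cdot|h_t,a_t)=a_t\delta_{x_t/a_t}+(1-a_t)\delta_0,\qquad r_t=(\beta^tx_t)^{1/p}.
$$
Every policy gives $\EE^\pi r_t^p=\beta^t$. So M$(p,\beta)$ and (A.1) hold. The kernels are weakly continuous, and B holds with $K=\{x_t\leq2^{t^2}\}$.

\begin{proposition}\label{sharp}
Consider any system equation for this model.
\begin{enumerate}[(a)]
\item If $\beta\geq1/e$, no normal integrand represents $R$, even if the value $+\infty$ is allowed.
\item If $p>1$ and $\beta\geq(1-1/p)^p$, every normal integrand $f$ representing $R$ satisfies $\EE\max_af(\xi,a)=\infty$.
\end{enumerate}
\end{proposition}
\textbf{Proof:} We define an anticipating sequence $a^*$. At the history $h_t$ that it has reached, let $a_t^*$ be the smallest action $a$ with $F_{t+1}(h_t,a,\xi_{t+1})=x_t/a$. It exists almost surely, because $a=1$ qualifies. The history $h_t$ is a function of $\xi_1,\dots,\xi_t$. So the conditional distribution function $G_t$ of $a_t^*$ given these variables satisfies $G_t(a)\geq a$ for $a\in\bA_t$.

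Take auxiliary independent uniform variables $\zeta_t$, and put
$$
U_t=G_t(a_t^*-)+\zeta_t\big(G_t(a_t^*)-G_t(a_t^*-)\big).
$$
Given $\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_{t-1}$, the variable $U_t$ is uniform. Hence the $U_t$ are independent and uniform. Also $a_t^*\leq U_t+2^{-t}$. The reward along $a^*$ at time $t+1$ is therefore at least
$$
Y_t=\Big(\beta^{t+1}\prod_{s\leq t}(U_s+2^{-s})^{-1}\Big)^{1/p}.
$$

Suppose that $f$ represents $R$. The action sequences that are eventually equal to $1$ are countable in number, and each is a control. So, almost surely, $f=R$ at all of them. Rewards are nonnegative, so the sequences $(a_1^*,\dots,a_T^*,1,1,\dots)$ give
\begin{equation}\label{eq-low}
\sup_af(\xi,a)\geq\sum_{t\geq1}Y_t\qquad\text{almost surely.}
\end{equation}

(a) By the Borel--Cantelli lemma, $\prod_s(1+2^{-s}/U_s)<\infty$ almost surely. The random walk $\sum_{s\leq t}(\log(1/U_s)-1)$ is centred and nondegenerate, so its upper limit is $+\infty$. For $\beta\geq1/e$, the $Y_t$ are thus almost surely unbounded. The same argument applies when the first $n$ actions are fixed at $1$. So $f(\xi,\cdot)$ is unbounded above on every neighbourhood of $(1,1,\dots)$. Being usc, it equals $+\infty$ at that point. But $R$ equals $\sum_t\beta^{t/p}<\infty$ there, a contradiction.

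(b) We have
$$
\EE(U_s+2^{-s})^{-1/p}\geq\frac p{p-1}\big(1-2^{-s(1-1/p)}\big),
$$
and $\prod_s(1-2^{-s(1-1/p)})>0$. For $\beta\geq(1-1/p)^p$, the expectations $\EE Y_t$ are therefore bounded away from $0$. The result follows from \eqref{eq-low}.
\hfill$\Box$

\bigskip

The proof is unchanged if $F_{t+1}$ may also depend on $\xi_1,\dots,\xi_t$, provided that its conditional law given these variables is $Q_t$. On the other hand, Theorems \ref{main}(a) and \ref{mean} apply to this model for every $\beta<1$.

\subsection{The growth conditions of Ja\'skiewicz and Nowak, and of Wessels}

The discounted models of \cite{JN}, started from a fixed state, satisfy A and B by \cite[Section 5.2]{DG}. Their rewards obey $r_t\leq b_t$ for a summable sequence $b_t\geq0$. So M$(p,\beta)$ holds for all $p$ and $\beta$, and all three parts of Theorem \ref{main} apply.

Now consider a Markov model satisfying (A.2) and B, with a weight function in the style of \cite{We}:
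$$
r_t^+\leq\delta^tw(x_t),\qquad Q_t(w^p)\leq\varrho\,w^p,\qquad\int w^p\,d\nu<\infty .
$$
Then $\|(r_t^+)^p\|=O((\varrho\delta^p)^t)$. So the total reward is represented by a normal integrand whenever $\varrho\delta^p<1/e$. For $p=1$, the usual contraction condition is $\varrho\delta<1$. The gambling model, with $w(x)=x$ and $\varrho=1$, shows that this condition does not suffice: the representation can fail for every value of $\varrho\delta$ in $[1/e,1)$.

\appendix
\section{Appendix: the Blackwell--Dubins lemma}

We prove Lemma \ref{lem-BD}. The construction is Skorokhod's subdivision of the unit interval, made continuous in the measure by partitions of unity; compare \cite{BD,BK}.

\medskip\noindent
\textbf{Proof:} Fix a complete metric on $Y$. For $n\geq1$, let $(\chi_{n,j})_{j\geq0}$ be a continuous partition of unity whose supports have diameter at most $2^{-n}$. For $n=0$, use the partition $\chi_{0,j}=(1-|2w/\epsilon-j|)^+$. The numbers
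$$
p_\sigma(j_0,\dots,j_n)=\int\prod_{i=0}^n\chi_{i,j_i}\,d\sigma
$$
are continuous in $\sigma$, and their sum over $j_n$ is $p_\sigma(j_0,\dots,j_{n-1})$.

Subdivide $I$ recursively into open intervals $I_\sigma(j_0,\dots,j_n)$ of these lengths. The subintervals of each interval are placed from right to left, in the order $j_n=0,1,\dots$. The endpoints are continuous in $\sigma$, so each set $\{(\sigma,s):s\in I_\sigma(j_0,\dots,j_n)\}$ is open. Let $\Lambda^0$ be the set of $(\sigma,s)$ such that $s$ lies in an interval of every generation. It is a $G_\delta$ set with sections of full measure.

A point of $\Lambda^0$ determines a sequence $(j_n)$ with all $p_\sigma(j_0,\dots,j_n)>0$. The closed sets $\bigcap_{i\leq n}\operatorname{supp}\chi_{i,j_i}$ are then nonempty, and they shrink to a single point $\rho(\sigma,s)$. Nearby points of $\Lambda^0$ share $j_0,\dots,j_n$, so $\rho$ is continuous.

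To identify the law, draw $y$ from $\sigma$, and then draw the $j_n$ independently with probabilities $\chi_{n,j}(y)$. The resulting sequence has the law given by $p_\sigma$, and the point it determines is $y$. So $\rho(\sigma,\cdot)$ has law $\sigma$.

Finally, if $s\in I_\sigma(j)$, then $s\leq\sum_{i\geq j}p_\sigma(i)\leq\sigma\{w\geq(j-1)\epsilon/2\}$. Markov's inequality gives $(j-1)\epsilon/2\leq s^{-1}\int w\,d\sigma$. Since $w(\rho(\sigma,s))\leq(j+1)\epsilon/2$, the bound follows.
\hfill$\Box$

\end{document}
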